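# Exact Finite Reduction of Regularized Identification with Internal Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khosravi and Smith reduced the kernel-based identification of internally positive systems to a finite quadratic program. They assume a known dominant pole $\rho$, a positive lower bound on its residue, and a kernel whose diagonal decays exponentially faster than $\rho^{2t}$. Keeping their assumptions on the input, we give a sharp criterion for this reduction in a class of kernels that contains TC, positively correlated DC, and the stable splines of every order. Let $p$ be the pole polynomial of the kernel and $r$ its degree. If $p(\rho)\ge0$, an optimal internally positive model exists, even when the lower bound is zero. It is determined by the constraints in the data window and at most $2\lfloor r/2\rfloor$ others, and at most $2\lfloor r/2\rfloor+1$ quadratic programs find it. If $p(\rho)<0$ and the lower bound is positive, there are data for which no finite truncation is exact. Existence and the bound on the constraints persist when the known pole is replaced by unknown poles, with non-negative residues, in a compact set on which $p\ge0$. For general finite Hankel rank kernels and a positive lower bound, we also weaken the decay assumption.

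## I. Introduction

Concentrations, populations and stored energies cannot be negative, and a linear model of such quantities should respect this. A system is *externally positive* when its impulse response is non-negative. It is *internally positive* when it has a state-space realization with non-negative matrices [1]. The second property is strictly stronger, even for rational transfer functions [2], and it is not preserved under limits. An estimation problem posed over internally positive systems may therefore have no solution.

Kernel-based regularization [3], [4] accommodates positivity readily when the model has finitely many parameters. For instance, non-negative finite impulse responses are estimated in [5], [6], and non-negative residues are imposed on sampled real poles in [7]. External positivity is also treated in [8].

The closest work is that of Khosravi and Smith [9]. They write the impulse response as $a\rho^t+h_t$, where $h$ lies in the reproducing kernel Hilbert space (RKHS) of a kernel $k$ whose sections have finite Hankel rank. They assume that $\rho$ is given and that

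$$a\ge a_{\min}>0,\qquad k(t,t)\le C\rho_{\rm d}^{2t}\quad\text{for some }\rho_{\rm d}<\rho. \tag{1}$$

For an input that has a finite past and excites $\rho$, their main result [9, Theorems 12 and 18] shows that a finite quadratic program yields the optimal internally positive model. Their general bound on its size diverges as $a_{\min}\to0$ or $\rho_{\rm d}\to\rho$. For the first-order TC and DC kernels, they obtain a bound that depends only on the length of the experiment [9, Theorem 19].

This paper replaces (1), for the *cascade kernels* of Section IV, by the single condition $p(\rho)\ge0$. The residue needs no positive lower bound, and the pole may be omitted or estimated within the convex problem. At most $2\lfloor r/2\rfloor$ constraints beyond the data window matter (Theorem 6). When the pole is known or omitted, a bounded number of quadratic programs locates them (Theorem 7). The condition on $\rho$ is necessary when $a_{\min}>0$ (Theorem 11), and the number of constraints is attained (Theorem 12). Theorem 9 treats general kernels and contains the finite reduction of [9] as a special case.

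The second-order stable spline kernel with parameter $\beta$ illustrates the difference. There, (1) requires $\rho>\beta^{3/2}$ and $a_{\min}>0$. We cover every $\rho\notin(\beta^3,\beta^2)$ and every $a_{\min}\ge0$, with at most two additional constraints and three quadratic programs. In part of the excluded interval, with $a_{\min}>0$, the identification problem can have no solution at all (Theorem 13).

Several of our tools are classical. These are the discrete Rolle argument of disconjugacy theory [10], extremal representations of moment sequences [11], and the use of a delay line in positive realization (see [12]). Additional knots at contact points are familiar from non-negative spline interpolation on an interval [13], [14]. Here the constraints lie on an infinite grid, the obstacle is itself estimated, and the solution must have a positive realization.

## II. Notations

Sequences are indexed by $\mathbb Z_+=\{0,1,\dots\}$ unless stated otherwise. The forward shift is $(Sg)_t=g_{t+1}$, the unit impulse at $s$ is $e_s$, and $z_+=\max(z,0)$. A kernel $k$ is a symmetric positive semidefinite function on $\mathbb Z_+^2$. Its sections are $k_s=k(s,\cdot)$ and its RKHS is $\mathcal H$. A sequence has finite Hankel rank exactly when it satisfies a linear recurrence with constant coefficients. For a finite non-negative measure $\nu$ on $(0,1)$, we put $f_\nu(t)=\int\rho^t\,d\nu(\rho)$. We also write $f_\rho(t)=\rho^t$.

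## III. Identification over Internally Positive Systems

Let $\mathscr P$ be the set of internally positive impulse responses. Thus $g\in\mathscr P$ if $g_0\ge0$ and $g_t=cA^{t-1}b$ for $t\ge1$, for some entrywise non-negative $A,b,c$.

As in [9], the input satisfies $u_t=0$ for $t<\underline t$ throughout the paper. The vector $y$ collects the outputs measured at finitely many instants $t_i\ge\underline t$. With $N=\max_i t_i-\underline t$, the outputs predicted by $g$ are

$$Lg=\Big[\sum_{s=0}^N u_{t_i-s}\,g_s\Big]_i=U\,[g_0,\dots,g_N]^{\mathsf T}.$$

We call $\{0,\dots,N\}$ the *data window*.

Fix $\lambda>0$, a compact set $R\subset(0,1)$ of candidate poles, and $a_{\min}\ge0$. Let $\mathcal M$ be the set of finite non-negative measures on $R$ with $\nu(R)\ge a_{\min}$. We allow $R=\emptyset$, in which case $a_{\min}=0$ and $\mathcal M=\{0\}$.

**Problem.** Over $(\nu,h)\in\mathcal M\times\mathcal H$, with $g=f_\nu+h$, solve

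$$\min\ J(\nu,h):=\|y-Lg\|^2+\lambda\|h\|_{\mathcal H}^2\quad\text{subject to}\quad g\in\mathscr P. \tag{P}$$

For $R=\{\rho\}$, under (1), this is problem (12) of [9]. For $R=\emptyset$, it is the standard kernel estimator restricted to internally positive systems. Larger sets $R$ leave the dominant pole unknown.

## IV. Mathematical Formulation and Cascade Kernels

For $T\subseteq\mathbb Z_+$, let $(\mathrm P_T)$ be the convex problem obtained by replacing $g\in\mathscr P$ with

$$g_t\ge0\qquad\text{for all } t\in T.$$

We write $(\mathrm P_m)$ when $T=\{0,\dots,m\}$ and $(\mathrm P_\infty)$ when $T=\mathbb Z_+$. The truncation $(\mathrm P_m)$ is *exact* if it has the same solutions as $(\mathrm P_\infty)$. If some solution of $(\mathrm P_\infty)$ is internally positive, then it solves (P), and every solution of (P) solves $(\mathrm P_\infty)$.

**Assumption 1.** $Lf_\nu\neq0$ for every non-zero non-negative measure $\nu$ on $R$.

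For one pole this is the excitation assumption of [9], and for $R=\emptyset$ it is void. It holds for every $R$ if the output is measured at $\underline t$ and $u_{\underline t}\ne0$, since the corresponding entry of $Lf_\nu$ is $u_{\underline t}\,\nu(R)$.

**Lemma 1.** *Under Assumption 1, the following hold for any kernel.*

i) *Each $(\mathrm P_T)$ has a solution. All its solutions share the same $h$ and the same $Lf_\nu$. The solution is unique if $|R|\le1$.*

ii) *$(\mathrm P_\infty)$ has a solution in which $\nu$ consists of at most $N+1$ atoms.*

*Proof.* See Appendix A. ∎

For finite $T\supseteq\{0,\dots,N\}$, orthogonal projection shows that the optimal $h$ lies in $\operatorname{span}\{k_s:s\in T\}$. Hence $(\mathrm P_T)$ is a finite convex quadratic program when $R$ is finite.

When $R=[\rho_-,\rho_+]$ with $\rho_-<\rho_+$, problem $(\mathrm P_m)$ is a finite semidefinite program. Indeed, $f_0,\dots,f_{2n+1}$ are the moments of a non-negative measure on $R$ if and only if

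$$[f_{i+j+1}-\rho_-f_{i+j}]_{i,j=0}^n\succeq0,\qquad[\rho_+f_{i+j}-f_{i+j+1}]_{i,j=0}^n\succeq0,$$

and the measure can then be chosen finitely supported [11].

Our kernels belong to the amplitude modulated locally stationary family of [15]; see also [16].

**Definition 1.** Let $\alpha\in(0,1)$ and $1>\gamma_1\ge\dots\ge\gamma_r>0$, and put

$$F(z)=\prod_{j=1}^r(1-\gamma_jz)=\sum_iF_iz^i,\qquad D(z)=F(z)F(1/z)=\sum_iD_iz^i.$$

Let $Q(z)=\sum_{|j|<r}q_jz^j$ be positive on the unit circle, with $q_j=q_{-j}\ge0$. Define $(\phi_j)_{j\in\mathbb Z}$ by

$$\Phi(z):=\sum_{j\in\mathbb Z}\phi_jz^{-j}=\frac{Q(z)}{D(z)},\qquad|z|=1.$$

Then $k(s,t)=\alpha^{s+t}\phi_{t-s}$ is a *cascade kernel of order $r$*. Its *poles* are $\sigma_j=\alpha\gamma_j$, and its *pole polynomial* is $p(z)=\prod_j(z-\sigma_j)$.

We put $q_j=0$ for $|j|\ge r$, $\Phi_{\min}=\min_{|z|=1}\Phi(z)>0$, and $\mathcal V=\{v:p(S)v=0\}$.

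The DC kernel $\beta^{(s+t)/2}\gamma^{|s-t|}$, with $\beta,\gamma\in(0,1)$, is a cascade kernel with $r=1$ and $Q=1-\gamma^2$. The second-order TC kernel of [17] has $\alpha=\gamma_1=\gamma_2=\sqrt\beta$ and constant $Q$. The stable spline kernel of order $r$, with $\beta\in(0,1)$, is

$$k(s,t)=\frac1{((r-1)!)^2}\int_0^{\min(\beta^s,\beta^t)}(\beta^s-\xi)^{r-1}(\beta^t-\xi)^{r-1}\,d\xi. \tag{2}$$

The cases $r=1$ and $r=2$ are the TC and SS kernels.

**Lemma 2.** *The kernel (2) is a cascade kernel with $\alpha=\beta^{r-1/2}$ and $\gamma_j=\beta^{j-1/2}$. Its poles are $\beta^r,\dots,\beta^{2r-1}$.*

*Proof.* See Appendix B. ∎

Multiplying $\Phi$ by $D(z)$ and by $F(1/z)$ gives

$$\sum_iD_i\phi_{j-i}=q_j,\qquad \sum_iF_i\phi_{j-i}=w_j,\qquad\text{where }\sum_jw_jz^{-j}=\frac{Q(z)}{F(z)}. \tag{3}$$

All Taylor coefficients of $1/F$ are positive. Also $q_0>0$, since $q_0$ is the mean of $Q$ on the circle. Therefore

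$$w_j\ge0\ \text{ for all }j,\qquad w_j>0\ \text{ for }j\le0,\qquad w_j=0\ \text{ for }j\ge r. \tag{4}$$

**Lemma 3.** *Let $k$ be a cascade kernel.*

i) *$\mathcal H=\{h:(\alpha^{-t}h_t)\in\ell^2\}$, with equivalent norms. Each $h\in\mathcal H$ has a unique expansion $h=\sum_sx_sk_s$ with $(\alpha^sx_s)\in\ell^2$, and*

$$\langle h,h'\rangle_{\mathcal H}=\sum_sx_sh'_s,\qquad\|h\|_{\mathcal H}^2\ge\Phi_{\min}\sum_s\alpha^{2s}x_s^2 .$$

ii) *$(p(S)k_s)_t$ is non-negative. It is zero for $s\le t$ and positive for $s\ge t+r$.*

iii) *Each $v\in\mathcal V$ agrees, for $t\ge r-1$, with a linear combination of $k_0,\dots,k_{r-1}$.*

*Proof.* Part i) The Toeplitz operator $K=[\phi_{t-s}]$ on $\ell^2$ is bounded and satisfies $K\succeq\Phi_{\min}I$. For finitely supported $x$ and $\tilde x_s=\alpha^sx_s$, we have $\|h\|_{\mathcal H}^2=\langle\tilde x,K\tilde x\rangle$ and $\alpha^{-t}h_t=(K\tilde x)_t$. Completion and the invertibility of $K$ give the claims.

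Part ii) Since $\prod_j(S-\gamma_j)=S^rF(S^{-1})$, we have $(p(S)k_s)_t=\alpha^{s+t+r}w_{t+r-s}$. Now apply (4).

Part iii) By part ii), the $r$ sections solve the recurrence $p(S)v=0$ on $t\ge r-1$. It suffices to show that they are independent there. Suppose that $\sum_{s<r}x_sk_s$ vanishes for $t\ge r-1$, and put $X(z)=\sum_{s<r}x_s\alpha^sz^{-s}$. The Laurent series of $X\Phi$ then has finitely many negative powers, so $X\Phi$ has no pole in $0<|z|<1$. Since $Q(\gamma_j)>0$, the function $X$ must vanish at $\gamma_1,\dots,\gamma_r$, counted with multiplicity. Its degree in $z^{-1}$ is less than $r$, so $X=0$. ∎

## V. Towards an Exact Finite Reduction

We first record the optimality conditions for a cascade kernel. Given a pair $(\nu^*,h^*)$ with $h^*=\sum_sx_sk_s$ and $g^*=f_{\nu^*}+h^*$, put

$$d=\lambda^{-1}U^{\mathsf T}(y-Lg^*),\qquad\mu=x-d,$$

where $d_s=0$ for $s>N$. By Lemma 3, $e_s\in\mathcal H$, and the derivative of $J$ in the direction $(0,e_s)$ is $2\lambda\mu_s$. If the pair solves $(\mathrm P_\infty)$, adding $\varepsilon e_s$ to $h^*$ preserves feasibility for all $\varepsilon\ge-g_s^*$. Hence

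$$\mu_s\ge0,\qquad\mu_sg^*_s=0\qquad\text{for all }s. \tag{5}$$

Next, let $(\nu^*,h^*)$ be any pair that satisfies (5) and has $\sum_s|x_s|\rho^s<\infty$ for all $\rho\in R$. Expanding the squares gives, for every $(\nu,h)$,

$$\frac{J(\nu,h)-J(\nu^*,h^*)}{\lambda}=E^2+2\sum_s\mu_sg_s-2\sum_sx_s\big(f_\nu(s)-f_{\nu^*}(s)\big), \tag{6}$$

where $E^2=\lambda^{-1}\|L(g-g^*)\|^2+\|h-h^*\|_{\mathcal H}^2$.

Two further facts are needed. The first is a discrete form of Rolle's theorem.

**Lemma 4.** *Let $s_0<\dots<s_r$, and suppose that $(-1)^{r-i}g_{s_i}\le0$ for all $i$. Then $(p(S)g)_t\le0$ for some $t$ with $s_0\le t\le s_r-r$.*

*Proof.* Let $\sigma=\sigma_r$ and $g'=(S-\sigma)g$. For $i<r$,

$$\sum_{t=s_i}^{s_{i+1}-1}\sigma^{-t-1}g'_t=\sigma^{-s_{i+1}}g_{s_{i+1}}-\sigma^{-s_i}g_{s_i}.$$

The right side, multiplied by $(-1)^{r-1-i}$, is non-positive. So some $s_i'\in[s_i,s_{i+1}-1]$ has $(-1)^{r-1-i}g'_{s_i'}\le0$. This is the hypothesis for $g'$ with $r-1$ in place of $r$, and induction finishes the proof. ∎

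**Lemma 5.** *Let $g\ge0$ satisfy, for all large $t$, a linear recurrence whose characteristic roots are real and positive. Then $g\in\mathscr P$.*

*Proof.* Appendix C constructs the realization. ∎

We can now state the main result.

**Theorem 6.** *Let $k$ be a cascade kernel of order $r$, let Assumption 1 hold, and let $a_{\min}\ge0$. Suppose that $p\ge0$ on $R$.*

i) *There is a set $Z\subset\{N+1,N+2,\dots\}$ with $|Z|\le2\lfloor r/2\rfloor$ such that the optimal $h$ in $(\mathrm P_\infty)$ is*

$$h^*=\sum_{s=0}^Nx_sk_s+\sum_{s\in Z}x_sk_s,\qquad x_s>0\ \text{ for }s\in Z.$$

ii) *Problem (P) has a solution with at most $N+1$ atoms. Every solution of $(\mathrm P_\infty)$ with finitely supported $\nu$ solves (P).*

iii) *If $T\supseteq\{0,\dots,N\}\cup Z$, every solution of $(\mathrm P_\infty)$ solves $(\mathrm P_T)$. If also $|R|\le1$, then (P), $(\mathrm P_\infty)$ and $(\mathrm P_T)$ have the same unique solution.*

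iv) *If $r=1$, then $(\mathrm P_m)$ is exact for all $m\ge N$. For any $r$, it is exact for all large $m$ if $|R|\le1$ or $R\subset(\sigma_1,1)$.*

*Proof.* Part i) Let $(\nu^*,h^*)$ solve $(\mathrm P_\infty)$, and put $Z=\{s>N:x_s\ne0\}$. By Lemma 1, this set does not depend on the solution. By (5), $x_s>0$ and $g_s^*=0$ for $s\in Z$.

For $t\ge N$, Lemma 3 ii) removes all sections in the data window:

$$(p(S)g^*)_t=\int p(\rho)\rho^t\,d\nu^*(\rho)+\sum_{s\in Z}x_s\,(p(S)k_s)_t. \tag{7}$$

Every term on the right is non-negative. The sum is positive whenever some $s\in Z$ satisfies $s\ge t+r$.

Suppose that $|Z|>2\lfloor r/2\rfloor$. If $r$ is even, choose $s_0<\dots<s_r$ in $Z$. If $r$ is odd, choose $s_1<\dots<s_r$ in $Z$ and set $s_0=N$, so that $(-1)^rg^*_{s_0}\le0$. In both cases, Lemma 4 gives $t$ with $N\le t\le s_r-r$ and $(p(S)g^*)_t\le0$. This contradicts (7).

Part ii) By part i), $p(S)h^*$ vanishes eventually. If $\nu^*$ is finitely supported, Lemma 5 therefore applies to $g^*$. Lemma 1 ii) provides such a solution.

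Part iii) Let $\nu\in\mathcal M$ and $M=\max(Z\cup\{N\})$, and put $h'=-\sum_{s\le M}f_\nu(s)e_s\in\mathcal H$. The pair $(\nu,h')$ is feasible for $(\mathrm P_\infty)$, and its impulse response vanishes on the support of $\mu$.

Apply (6) to the feasible pair $(1-\varepsilon)(\nu^*,h^*)+\varepsilon(\nu,h')$. The left side is non-negative, the term $E^2$ is $O(\varepsilon^2)$, and the middle term is zero. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ yields

$$\sum_sx_s\big(f_\nu(s)-f_{\nu^*}(s)\big)\le0\qquad\text{for all }\nu\in\mathcal M. \tag{8}$$

Now let $(\nu,h)$ be feasible for $(\mathrm P_T)$. Since $\mu\ge0$ is supported in $T$, we have $\sum_s\mu_sg_s\ge0$. By (6) and (8), $J(\nu,h)\ge J(\nu^*,h^*)$. The claim for $|R|\le1$ follows from Lemma 1 and part ii).

Part iv) Let $m\ge M$ and let $(\nu,h)$ solve $(\mathrm P_m)$. By part iii) and Lemma 1, $h=h^*$ and $Lf_\nu=Lf_{\nu^*}$. It remains to show that $g_t\ge0$ for $t>m$.

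If $r=1$, then $Z=\emptyset$ and $M=N$. The computation (7), with $\nu$ in place of $\nu^*$, gives $g_{t+1}\ge\sigma_1g_t$ for $t\ge N$, which suffices. If $|R|\le1$ or $Lf_{\nu^*}=0$, then $\nu=\nu^*$ by Assumption 1. In the remaining case,

$$\nu(R)\ge\frac{\|Lf_{\nu^*}\|}{\max_{\rho\in R}\|Lf_\rho\|}=:c>0 .$$

With $\rho_-=\min R>\sigma_1$, we have $h_t^*=o(\rho_-^t)$. Hence $g_t\ge c\rho_-^t+h^*_t>0$ beyond a time that depends on neither $\nu$ nor $m$. ∎

The next table compares the admissible poles $\rho\in(0,1)$.

| Kernel | Under (1), with $a_{\min}>0$ | Theorem 6, with $a_{\min}\ge0$ | Size of $Z$ |
|---|---|---|---|
| TC | $\rho>\sqrt\beta$ | $\rho\ge\beta$ | $0$ |
| DC, $0<\gamma<1$ | $\rho>\sqrt\beta$ | $\rho\ge\gamma\sqrt\beta$ | $0$ |
| SS | $\rho>\beta^{3/2}$ | $\rho\notin(\beta^3,\beta^2)$ | $\le2$ |
| Second-order TC | $\rho>\sqrt\beta$ | all $\rho$ | $\le2$ |

**Remark 1.** For TC and DC, [9, Remark 3] states the relaxed condition $\rho>\beta$. For TC this agrees with our threshold, apart from the endpoint. For DC with $\sqrt\beta<\gamma<1$, Theorem 11 below shows that it is not sufficient.

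**Remark 2.** Take $r=1$ and $R=[\sigma_1,\rho_+]$. By parts ii) and iv), the single semidefinite program $(\mathrm P_N)$ gives a globally optimal internally positive model, including its dominant pole.

## VI. Implementation Algorithm

In this section $|R|\le1$. Theorem 6 bounds the size of $Z$ but not its location. We therefore enlarge the horizon by a rule that passes at least one point of $Z$ at each step. Let $\|L\|$ be the norm of $L$ on $\mathcal H$, and put

$$\Gamma=\sqrt{\phi_0}+\frac{\sqrt\lambda+\|L\|}{\|Lf_\rho\|},$$

omitting the fraction when $R=\emptyset$.

**Algorithm 1.**

1. Set $m=N$.
2. Solve the quadratic program $(\mathrm P_m)$, obtaining $h$ and $g$.
3. If $g\ge0$, return the solution.
4. Otherwise, let $\tau$ be the first index with $g_\tau<0$. Find the least $m'>m$ such that
$$4\Gamma^2\sum_{s>m'}\alpha^{-2s}h_s^2<\Phi_{\min}\,g_\tau^2. \tag{9}$$
Set $m=m'$ and go to step 2.

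For $t\ge m$, both $g_t$ and $h_t$ are exponential polynomials with positive bases. The leading term fixes the sign of $g_t$ from an explicit time on, so step 3 is a finite test. The series in (9) has a closed form and tends to zero as $m'\to\infty$.

**Theorem 7.** *Under the assumptions of Theorem 6, with $|R|\le1$, Algorithm 1 returns the solution of (P) after at most $2\lfloor r/2\rfloor+1$ quadratic programs.*

*Proof.* A non-negative solution of $(\mathrm P_m)$ solves $(\mathrm P_\infty)$, and hence (P). The intervals $(m,m']$ produced in step 4 are disjoint, so it suffices to show that each meets $Z$.

Suppose that one does not, and put $\eta^2=\sum_{s>m'}\alpha^{-2s}h_s^2$. Apply (6) to the solution of $(\mathrm P_m)$, for which the left side is non-positive. We have $g_s\ge0$ for $s\le m$, and $g_s\ge h_s$ for all $s$. Together with (8), this gives

$$E^2\le2\sum_{s>m'}x_s|h_s|\le2\eta\Big(\sum_{s>m}\alpha^{2s}x_s^2\Big)^{1/2}.$$

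Since $h\in\operatorname{span}\{k_0,\dots,k_m\}$, the numbers $x_s$ with $s>m$ are also expansion coefficients of $h^*-h$. Lemma 3 i) bounds the last factor by $\Phi_{\min}^{-1/2}E$. Thus $E\le2\eta\,\Phi_{\min}^{-1/2}$.

On the other hand, $|h_\tau-h^*_\tau|\le\sqrt{\phi_0}\,E$. When $R=\{\rho\}$, the residues $a=\nu(R)$ and $a^*=\nu^*(R)$ satisfy

$$|a-a^*|\,\|Lf_\rho\|\le\|L(g-g^*)\|+\|L(h-h^*)\|\le(\sqrt\lambda+\|L\|)E.$$

Hence $|g_\tau|\le g^*_\tau-g_\tau\le\Gamma E\le2\Gamma\eta\,\Phi_{\min}^{-1/2}$, which contradicts (9). ∎

**Corollary 8.** *Fix a kernel (2) with rational $\beta$. Fix also $R=\emptyset$, or $R=\{\rho\}$ with $\rho$ rational and $p(\rho)\ge0$. For rational $U,y,\lambda,a_{\min}$ satisfying Assumption 1, the exact solution of (P) can be computed in time polynomial in their bit length.*

*Proof.* The preceding proof remains valid with a rational upper bound for $\Gamma$ and a positive rational lower bound for $\Phi_{\min}$, both of polynomial length.

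Suppose that $m$ is polynomially bounded, as it is initially. Then $(\mathrm P_m)$ is a rational convex quadratic program of polynomial size. Such programs are solvable exactly in polynomial time [18]. For $t\ge m$, the sequences $g$ and $h$ are combinations of at most $r+1$ fixed exponentials, with rational coefficients of polynomial length. The leading non-zero term, if there is one, therefore dominates after polynomially many steps.

Consequently step 3 takes polynomial time, and $\tau$ and $\log(1/|g_\tau|)$ are polynomially bounded. So is $m'$, because the series in (9) decays at a fixed geometric rate. The number of rounds is at most the constant $r+1$. ∎

## VII. Extension to General Kernels

When $a_{\min}>0$, no cascade structure is needed. Uniform decay is then required only of the negative part of the kernel.

**Theorem 9.** *Let Assumption 1 hold, let $a_{\min}>0$, and put $\rho_-=\min R$. Let $k$ be a kernel whose sections have finite Hankel rank. Suppose that, as $t\to\infty$,*

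$$\rho_-^{-t}k(s,t)\to0\ \text{ for each }s,\qquad\epsilon_t:=\sup_s\rho_-^{-s-t}\big(-k(s,t)\big)_+\to0. \tag{10}$$

*Then $(\mathrm P_m)$ is exact for all large $m$. For these $m$, its solutions with finitely supported $\nu$ solve (P), and such solutions exist.*

*Proof.* Let $m\ge N$ and let $(\nu,h)$ solve $(\mathrm P_m)$. With $\nu$ fixed, there are finitely many affine constraints on $h$, so the Karush–Kuhn–Tucker conditions hold:

$$h=h^0+\sum_{s\le m}\mu_sk_s,\qquad\mu_s\ge0,\qquad\mu_sg_s=0.$$

Here $h^0=\sum_{s\le N}d_sk_s$ and $d=\lambda^{-1}U^{\mathsf T}(y-Lg)$. Comparison with a fixed feasible pair $(\nu_0,0)$ bounds $\|y-Lg\|$. Hence $|d_s|\le C$ and $\|h^0\|_{\mathcal H}\le C$, with $C$ independent of $m$ and of the solution. By complementarity,

$$a_{\min}\sum_s\mu_s\rho_-^s\le\sum_s\mu_sf_\nu(s)=-\sum_s\mu_sh_s=\langle h,h^0\rangle_{\mathcal H}-\|h\|_{\mathcal H}^2\le\frac{C^2}4 .$$

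It follows that

$$\rho_-^{-t}g_t\ge a_{\min}-C\sum_{s\le N}\rho_-^{-t}|k(s,t)|-\frac{C^2\epsilon_t}{4a_{\min}}.$$

The right side does not depend on $m$, and it is positive beyond some $m_1\ge N$. For $m\ge m_1$, every solution of $(\mathrm P_m)$ is thus non-negative, so $(\mathrm P_m)$ is exact.

Suppose that $\nu$ is finitely supported, with largest atom $\rho$. Then $g$ is non-negative, has finite Hankel rank, and $\rho^{-t}g_t$ tends to a positive limit. These three properties imply $g\in\mathscr P$ [9, Corollary 6]. Lemma 1 ii) provides such a solution. ∎

For $R=\{\rho\}$, condition (1) gives $|k(s,t)|\le C\rho_{\rm d}^{s+t}$, and hence (10). The second condition in (10) is void for entrywise non-negative kernels, such as sums of cascade kernels.

## VIII. Sharpness Examples

Throughout this section, $k$ is a cascade kernel and $\lambda>0$ is arbitrary. In all constructed examples the input is a unit impulse and the output is measured at $0,\dots,N$. Thus $U=I$ and Assumption 1 holds. We write $a=a_{\min}$ and $\theta=\rho/\alpha$, and read $af_\rho$ as zero when $R=\emptyset$.

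Note that $D(\theta)=F(\theta)\rho^{-r}p(\rho)$. If $p(\rho)<0$, then $\theta<\gamma_1<1$, and hence $D(\theta)<0$.

The next lemma turns a prescribed tail into an actual estimate.

**Lemma 10.** *Let either $R=\emptyset$, or $R=\{\rho\}$ with $D(\theta)<0$. Let $n\ge r$, $v\in\mathcal V$ and $\hat h=\sum_s\hat x_sk_s\in\mathcal H$, with $\sum_s|\hat x_s|\rho^s<\infty$ in the second case. Suppose that $\hat g=af_\rho+v+\hat h$ satisfies*

$$\hat g_t\ge0,\qquad\hat x_t\ge0,\qquad\hat x_t\hat g_t=0\qquad\text{for }t>n.$$

*Then, for $N=n+r$ and some $y$, the solution of $(\mathrm P_\infty)$ has $g_t^*=\hat g_t$ and $x_t=\hat x_t$ for all $t>N$.*

*Proof.* We construct $h^*=\sum_sx_sk_s$ by adding to $\hat h$ three combinations of $k_0,\dots,k_N$, and we put $g^*=af_\rho+h^*$.

First, add the combination that represents $v$ in Lemma 3 iii). Then $g_t^*=\hat g_t$ for $t>n$.

Second, add a large positive multiple of

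$$\sum_{i=0}^rF_i\,\alpha^{-n-i}k_{n+i}=(\alpha^tw_{t-n})_{t\ge0}.$$

By (4), this makes $g^*\ge0$ and changes nothing for $t>N$.

Third, if $R=\{\rho\}$, add a large positive multiple of

$$\sum_{i=-r}^rD_i\,\alpha^{-r-i}k_{r+i}=(\alpha^tq_{t-r})_{t\ge0}.$$

This sequence is non-negative and vanishes for $t>N$. Each unit of it changes $\sum_sx_s\rho^s$ by $\theta^rD(\theta)<0$, so we can arrange that $\sum_sx_s\rho^s\le0$. Because the residue equals $a_{\min}$, this gives (8).

Finally, set $y_t=g_t^*+\lambda x_t$ for $t\le N$. Then $\mu_t=0$ for $t\le N$ and $\mu_t=\hat x_t$ for $t>N$, so (5) holds. Optimality follows from (6) and (8). ∎

### A. Necessity of the Pole Condition

**Theorem 11.** *Let $k$ be a cascade kernel, $R=\{\rho\}$ and $a_{\min}>0$. Every data set satisfying Assumption 1 admits an exact finite truncation if and only if $p(\rho)\ge0$.*

*Proof.* Sufficiency is Theorem 6 iv). Let $p(\rho)<0$, and put

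$$\hat x_s=\xi\,\alpha^{-s}\theta^s,\qquad\xi=-aD(\theta)/Q(\theta)>0.$$

Since $\theta<1$, we have $\hat h\in\mathcal H$ and $\sum_s\hat x_s\rho^s<\infty$. Consider the bounded sequence

$$\zeta_t=\alpha^{-t}(a\rho^t+\hat h_t)=a\theta^t+\xi\sum_{s\ge0}\theta^s\phi_{t-s}.$$

By (3), $(D(S)\zeta)_t=(aD(\theta)+\xi Q(\theta))\theta^t=0$ for $t\ge r$. The roots of this recurrence are the $\gamma_j$ and their reciprocals, and boundedness excludes the reciprocals. Hence $af_\rho+\hat h\in\mathcal V$.

Apply Lemma 10 with $v=-(af_\rho+\hat h)$, so that $\hat g=0$. The resulting solution has $x_t>0$ for all $t>N$. The optimal $h$ in any $(\mathrm P_m)$ is a finite combination of sections. By uniqueness of the expansion, no $(\mathrm P_m)$ is exact. ∎

### B. Number and Location of the Constraints

**Theorem 12.** *Let $k$ be a cascade kernel of order $r\ge2$, let $R=\emptyset$, and let $N=2r$. Every union of $\lfloor r/2\rfloor$ disjoint pairs of consecutive integers greater than $N$ is the set $Z$ of Theorem 6 for some $y$. The same holds for the kernel (2) with $R=\{\rho\}$, $a_{\min}>0$ and $\beta^{r-1}<\rho<\beta^{r-2}$.*

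*Proof.* Let $Z$ be such a union. Put $Z'=Z$ for even $r$ and $Z'=Z\cup\{0\}$ for odd $r$, so that $|Z'|=r$. Take $a>0$, $\rho>\sigma_1$ and $\hat h=\sum_{s\in Z}k_s$.

A non-zero element of $\mathcal V$ is a real exponential polynomial with at most $r-1$ zeros. So there is a unique $v\in\mathcal V$ for which $\hat g=af_\rho+v+\hat h$ vanishes on $Z'$. By Lemma 3 ii), $p(S)\hat g>0$ everywhere.

Suppose that $\hat g_t\le0$ for some $t\ge1$ outside $Z$. An even number of points of $Z'$ exceed $t$, so Lemma 4 applies to $Z'\cup\{t\}$ and gives a contradiction. Thus $\hat g_t\ge0$ for $t\ge1$. Since $v$ depends affinely on $a$, this remains true at $a=0$.

Now apply Lemma 10 with $n=r$. In the second case of the theorem, $p(\rho)>0$, and exactly one of the factors $1-\rho\beta^{j-r}$ of $F(\theta)$ is negative. Hence $D(\theta)<0$, as the lemma requires. ∎

In particular, for the SS kernel no horizon determined by $N$ and the hyperparameters suffices in general, even under (1).

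### C. Nonexistence of an Optimal Model

**Theorem 13.** *Let $k$ be the SS kernel, $R=\{\rho\}$ and $a_{\min}>0$, with*

$$\beta^3<\rho<\frac{\beta^3}{1-(1-\beta)^3}.$$

*There are data for which (P) has no solution. The same holds if $g\in\mathscr P$ is replaced by non-negativity and finite Hankel rank.*

*Proof.* Put $\psi(z)=1-(1-z)^3$. The SS kernel can be written as

$$k(s,t)=\tfrac12\beta^{s+2t}-\tfrac16\beta^{3t}\,\psi\big(\beta^{(s-t)_+}\big). \tag{11}$$

We have $\psi(zz')\le\psi(z)\psi(z')$ on $[0,1]^2$. To see this, toss two independent coins with success probabilities $z$ and $z'$ three times. A simultaneous success implies at least one success of each coin.

Let $\kappa=\rho/\beta^3$ and $\ell_j=\kappa^{-j}\psi(\beta^{(-j)_+})$ for $j\in\mathbb Z$. Then

$$\ell_0=1,\qquad0<\ell_j\le\vartheta^{|j|},\qquad\vartheta:=\max\{1/\kappa,\ \kappa\psi(\beta)\}<1 .$$

Choose a positive integer $\Delta$ with $\eta:=2\vartheta^{\Delta/2}/(1-\vartheta)<1-\vartheta$, and let $W=\{2^j\Delta:j\ge0\}$. For any $t$, all points of $W$ except a nearest one are at distance at least $\Delta/2$ from $t$. These points contribute at most $\eta$ to $\sum_{s\in W}\ell_{t-s}$. Hence

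$$\xi\mapsto\Big(1-\sum_{s\in W\setminus\{t\}}\xi_s\ell_{t-s}\Big)_{t\in W}$$

is a contraction of $[0,1]^W$ in the supremum norm. For its fixed point $\xi$, the sum $\sum_{s\in W}\xi_s\ell_{t-s}$ equals $1$ when $t\in W$. For all other $t$ it is at most $\vartheta+\eta<1$.

Put $\hat x_s=6a\xi_s\kappa^s$ on $W$ and $\hat x_s=0$ elsewhere. Since $\psi(\beta)>\beta$, we have $\rho<\beta^2$. Thus $p(\rho)<0$ and $\kappa\beta<1$. As $\alpha,\rho<\beta$, the summability conditions of Lemma 10 hold. With $v_t=-\frac12\beta^{2t}\sum_s\hat x_s\beta^s$, equation (11) gives

$$\hat g_t=a\rho^t\Big(1-\sum_{s\in W}\xi_s\ell_{t-s}\Big).$$

This sequence is non-negative and its zero set is $W$. Lemma 10 provides data for which the unique solution $g^*$ of $(\mathrm P_\infty)$ agrees with $\hat g$ beyond $N$.

By the Skolem–Mahler–Lech theorem [19], the zero set of a real linear recurrence sequence is the union of a finite set and finitely many arithmetic progressions. The set $W$ is infinite and has density zero, so $g^*$ does not have finite Hankel rank.

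Finally, $\rho<\alpha$ implies $g^*\in\mathcal H$. The truncated sequences $\sum_{s\le n}g_s^*e_s$ lie in $\mathscr P$ and converge to $g^*$ in $\mathcal H$, by Lemma 3 i). Keeping the residue fixed, we see that both problems in the theorem have the same infimum as $(\mathrm P_\infty)$. A minimizer would therefore equal $g^*$, which is not feasible. ∎

## IX. Conclusion

For cascade kernels and exciting inputs with a finite past, the condition $p\ge0$ on the candidate poles guarantees an optimal internally positive model. At most $2\lfloor r/2\rfloor$ kernel sections beyond the data window enter this model, and no positive lower bound on the residue is needed. For one pole and $a_{\min}>0$, the condition is also necessary for exact truncation on all data. We have not decided whether the SS estimator always exists in the part of $(\beta^3,\beta^2)$ outside Theorem 13. DC kernels with $\gamma\le0$ or $\gamma=1$ are covered only by Theorem 9.

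## Appendix

### A. Proof of Lemma 1

Part i) The probability measures on $R$ form a weak-* compact set. Assumption 1 therefore gives $c>0$ with $\|Lf_\nu\|\ge c\,\nu(R)$ for all $\nu\ge0$.

Every pair $(\nu,0)$ with $\nu\in\mathcal M$ is feasible. Along a minimizing sequence, $h$ and $Lf_\nu$ are bounded, and hence so is $\nu(R)$. Pass to a subsequence on which $h$ converges weakly and $\nu$ converges weak-*. Each $g_t$ then converges, and the norm is weakly lower semicontinuous, so the limit is a solution.

The feasible set is convex and $J$ is strictly convex in $(Lg,h)$. Thus $h$ and $Lf_\nu$ are unique. If $|R|\le1$, then $Lf_\nu$ determines $\nu$.

Part ii) Let $(\nu^*,h^*)$ be a solution. Consider the non-negative measures $\nu$ on $R$ with $f_\nu(t)=f_{\nu^*}(t)$ for $t\le N$ and $f_\nu(t)\ge f_{\nu^*}(t)$ for $t>N$. They form a non-empty weak-* compact set, and each gives a solution $(\nu,h^*)$. Choose one that maximizes $f_\nu(N+1)$.

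Suppose that its support has at least $N+2$ points. Take disjoint intervals $I_0<\dots<I_{N+1}$ of positive mass, and define a signed measure $\omega$ by

$$\int\varphi\,d\omega=\int_{I_0\times\dots\times I_{N+1}}\det\big[1,\rho_j,\dots,\rho_j^N,\varphi(\rho_j)\big]_{j=0}^{N+1}\ \prod_jd\nu(\rho_j).$$

Expansion along the last column shows that $\omega$ has a bounded density with respect to $\nu$. Its moments of order $t\le N$ vanish. Those of order $t>N$ are positive, because generalized Vandermonde determinants with increasing positive nodes are positive. For small $\varepsilon>0$, the measure $\nu+\varepsilon\omega$ contradicts maximality. ∎

### B. Proof of Lemma 2

Let $\chi(\tau)=\beta^{\tau/2}(1-\beta^\tau)^{r-1}$ for $\tau>0$, and $\chi(\tau)=0$ otherwise. Substituting $\xi=\beta^\tau$ in (2) gives $k(s,t)=\alpha^{s+t}\phi_{t-s}$, where

$$\phi_j=c\int_{\mathbb R}\chi(\tau)\chi(\tau-j)\,d\tau,\qquad c>0.$$

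Euler's beta integral gives

$$\int_0^\infty\chi(\tau)\beta^{\zeta\tau}\,d\tau=\frac{(r-1)!}{\ln(1/\beta)}\prod_{j=1}^r\frac1{\zeta+j-1/2}.$$

So $\chi$ is a positive multiple of the convolution of the functions $\gamma_j^\tau\mathbf 1_{\tau>0}$, and its Fourier transform $\hat\chi$ has no real zeros.

It follows that $B(\tau)=\sum_iF_i\chi(\tau-i)$ is a positive multiple of the convolution of the functions $\gamma_j^\tau\mathbf 1_{0<\tau\le1}$. Thus $B$ is non-negative and supported in $[0,r]$. The numbers

$$q_j:=\sum_iD_i\phi_{j-i}=c\int_{\mathbb R} B(\tau)B(\tau-j)\,d\tau$$

are therefore symmetric, non-negative, and zero for $|j|\ge r$. By Poisson summation, $\Phi(e^{\mathrm i\omega})=c\sum_{n\in\mathbb Z}|\hat\chi(\omega+2\pi n)|^2>0$. Hence $Q=D\Phi$ is positive on the unit circle. ∎

### C. Proof of Lemma 5

A finitely supported $g\ge0$ is realized by a delay line. Otherwise, let $\prod_{j=1}^n(z-\pi_j)$, with $0<\pi_1\le\dots\le\pi_n$, be the monic polynomial of least degree that annihilates a tail of $g$. Then $g_t\sim c\,t^l\pi_n^t$, where $c>0$ and $l+1$ is the multiplicity of $\pi_n$.

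Put $\zeta^{(j)}=\prod_{i<j}(S-\pi_i)g$ for $j=1,\dots,n$. A factor with $\pi_i<\pi_n$ multiplies the leading term by $\pi_n-\pi_i>0$. A factor with $\pi_i=\pi_n$ lowers its degree by one and keeps its sign, and at most $l$ such factors occur. So every $\zeta^{(j)}$ is eventually positive.

Let $A$ be the non-negative bidiagonal matrix with diagonal $\pi_1,\dots,\pi_n$ and ones above it. For large $M$, the vectors $\zeta_t=[\zeta^{(j)}_t]_{j=1}^n$ satisfy $\zeta_{M+1}\ge0$ and $\zeta_{t+1}=A\zeta_t$ for $t>M$. Therefore

$$\sum_{t\ge0}g_tz^{-t}=\sum_{t=0}^Mg_tz^{-t}+z^{-M}\,[1,0,\dots,0]\,(zI-A)^{-1}\zeta_{M+1}.$$

A delay line of length $M$ feeding this bidiagonal system is a positive realization of order $M+n$. ∎
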